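# Exact recovery of trait allocations from their co-attendance networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary trait allocation $A$ is often summarized by the network $W=AA^T$, which counts the traits shared by each pair of subjects. We ask when the whole allocation, including its number of traits, can be recovered exactly from $W$ alone. For partially exchangeable models with trait probabilities bounded away from zero and one, there is a sharp threshold at $\tau^*n\log n$ traits for $n$ subjects. We compute $\tau^*$ for a fixed number of large groups and for Pitman–Yor partitions. It can lie strictly below the value given by an entropy count, because of complemented traits and singleton groups. As a special case, almost every $n\times N$ binary matrix is determined by its Gram matrix, up to column order, when $N\le(1/4-\varepsilon)n\log_2n$, and the constant $1/4$ is optimal. The proof combines an inverse theorem for sums of random columns with a rigidity theorem for partial isometries of the cube.

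## 1. Introduction

A binary trait allocation records which subjects display which traits, in a matrix $A$ with $n$ rows and a random number of columns. Ghilotti, Camerlenghi, Rigon and Guindani (2025) proposed a tractable model in which subjects fall into groups and the number of traits is Poisson. In their application the traits are meetings of a criminal organization. Earlier analyses of those data started from the co-attendance network $W=AA^T$ (Legramanti et al., 2022; Lu et al., 2025), and one argument of Ghilotti et al. for modeling $A$ is that no information is then discarded. This raises the question of when $W$ has lost any. How many meetings can there be before their attendance lists cannot be rebuilt from the network?

Loss of data under projection has been studied by Everett and Borgatti (2013), Kirkland (2018) and Kim and Kirkland (2022), with both $AA^T$ and $A^TA$ available. Uniqueness results for binary factorizations include Slawski et al. (2013), Kueng and Tropp (2021) and Chen et al. (2022). They rest on linear or affine independence of the columns, which allows at most about $n$ traits. Bresler et al. (2025) found the threshold for recovering a random hypergraph from its weighted projection when hyperedges have a fixed size. In our setting each trait involves a positive fraction of the subjects, and traits far outnumber subjects.

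We determine the threshold for exact recovery, constant included. Three obstructions appear:

- The network may have too few possible values to encode $A$.
- Replacing some traits by their complements may leave it unchanged.
- The row of a subject who is alone in a group may be undetermined.

The last two are relatives of the coin-weighing bound of Erdős and Rényi (1963), and either can take effect before the first. Our main result is that these three give the exact threshold. The central step shows that, below the first bound, a posterior draw of $A$ given $W$ is exactly right on almost all rows, up to reordering and complementing columns.

Section 2 sets up the model. Sections 3 and 4 treat known and unknown groups, and Section 5 discusses limitations. The longer proofs are in the Supplementary Material.

## 2. Background on partially exchangeable trait allocations

We use the binary model of Ghilotti et al. (2025). The $n$ subjects are partitioned into $d$ groups, and $N\sim\mathrm{Poisson}(\lambda)$. The probabilities $\theta_{\ell q}$, for $\ell\le N$ and $q\le d$, are iid from a fixed law $H$. Given them, the entries of $A$ are independent, with $A_{j\ell}\sim\mathrm{Bernoulli}(\theta_{\ell q})$ when subject $j$ is in group $q$.

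We write $a_j$ for the $j$th row. The observed allocation $[A]$ is the multiset of nonzero columns, and $W=AA^T$ includes its diagonal. Logarithms are natural, $\mathsf H$ and $\mathsf I$ denote entropy and mutual information, and "whp" means with probability tending to one.

**Assumption 1.** For fixed $\theta_0\in(0,1/2)$ and $\kappa_0>0$, the law $H$ is supported on $[\theta_0,1-\theta_0]$ and $d\le n^{1-\kappa_0}$. Moreover $\lambda/(n\log n)\to\tau\in(0,\infty)$.

This assumption holds throughout. We call $[A]$ *recoverable* if some function of $W$ equals $[A]$ whp, and *unrecoverable* if every function of $W$ does so with probability $o(1)$. The function may depend on $H$, $\lambda$ and, until Section 4, the partition.

Let $\mathsf h(p)=-p\log p-(1-p)\log(1-p)$, let $\theta\sim H$, and put $\mu=\mathbb E\theta$. Take $\boldsymbol\theta\sim H^{\otimes d}$ and an independent fair coin $\xi$, and let $\boldsymbol\theta^\xi$ be $\boldsymbol\theta$ or $\mathbf 1-\boldsymbol\theta$ according to $\xi$. Define
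$$h=\mathbb E\,\mathsf h(\theta),\qquad \bar h=\mathsf h(\mu),\qquad g_d=\mathsf H(\xi\mid\boldsymbol\theta^\xi).$$
These are the entropy of an entry in a large group, the entropy of an entry in a singleton group, and the uncertainty in telling a trait from its complement.

## 3. Exact recovery with known groups

### 3.1 Three obstructions

**Proposition 1 (Impossibility).** *The allocation is unrecoverable in each of these cases:*

1. *$4h\tau>1$;*
2. *$d$ is fixed and $2g_d\tau>1$;*
3. *some group is a singleton and $2\bar h\tau>1$.*

*Proof.* In each case we reveal extra information. Suppose that, given it, the target whp has conditional probability at most $e^{-u}$, while $W$ whp lies in a set of $e^v$ matrices. Then every rule succeeds with probability at most $e^{v-u}+o(1)$. Whp all entries of $W$ are within $\sqrt n\log^2n$ of their means, so each free entry contributes $(1/2+o(1))\log n$ to $v$.

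In case 1, reveal $N$ and the $\theta_{\ell q}$. Since $\log N!=o(nN)$, we may take $u=(h+o(1))nN$ and $v=(1/4+o(1))n^2\log n$.

In case 2, reveal each column $x$ up to complementation. Whp the pairs $\{x,\mathbf 1-x\}$ are distinct, so $[A]$ determines their orientations. The orientations are conditionally independent, each with entropy $\mathsf H(\xi\mid x^\xi)\ge g_d$. Chebyshev's inequality therefore allows $u=(g_d-o(1))N$. The revealed pairs determine all distances $W_{jj}+W_{kk}-2W_{jk}$, so only the diagonal is free and $v=(1/2+o(1))n\log n$.

In case 3, reveal all other rows. Their columns are distinct whp, so $[A]$ determines the missing row. Its entries are iid Bernoulli$(\mu)$, which gives $u=(\bar h+o(1))N$. Again only $n$ entries of $W$ are free. ∎

### 3.2 Rigidity and sharp thresholds

The next theorem describes the ambiguity that can remain below the first bound.

**Theorem 1 (Rigidity).** *Let $4h\tau<1$, and let $B$ be a conditionally independent copy of $A$ given $W$. Whp $B$ has $N$ columns, and they can be reordered so that the following holds. There are a set $f$ of columns and a set $R$ of $n-o(n)$ rows such that, on $R$, the matrix $B$ equals $A$ with the columns in $f$ complemented.*

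The set $f$ and the rows outside $R$ correspond to cases 2 and 3 of Proposition 1. Removing them gives the main result.

**Theorem 2 (Exact recovery).** *The allocation is recoverable if $\tau<\tau^*$ and unrecoverable if $\tau>\tau^*$, where:*

*(i) if $d$ is fixed and all group proportions are bounded away from zero,*
$$\tau^*=\frac1{\max\{4h,\;2g_d\}};$$

*(ii) if some group is a singleton,*
$$\tau^*=\frac1{\max\{4h,\;2\bar h\}}.$$

*Below the value in (ii), the allocation is recoverable for every partition allowed by Assumption 1.*

Both theorems are proved in Section S5. Below the threshold, $W$ is asymptotically sufficient. Indeed, the posterior laws of any quantity given $W$ and given $[A]$ differ in total variation by at most $1-\mathbb P([A]\mid W)$, which tends to zero in probability.

For fair coins $h=\bar h=g_d=\log2$, and the result has a purely combinatorial form.

**Corollary 1 (Gram matrices).** *Fix $\varepsilon>0$ and let $A$ be uniform on $\{0,1\}^{n\times N}$. If $N\le(1/4-\varepsilon)n\log_2n$, then whp every $B\in\{0,1\}^{n\times N}$ with $BB^T=AA^T$ is a column permutation of $A$. If $N\ge(1/4+\varepsilon)n\log_2n$, then whp this fails.*

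**Example 1 (A symmetric prior).** Let $H$ be uniform on $\{0.05,0.95\}$. Then $g_d=\log2$, so in case (i) $\tau^*\approx0.72$, whereas $1/(4h)\approx1.26$. Between these values a posterior draw is correct in the sense of Theorem 1, yet exact recovery is impossible.

## 4. Latent class models with unknown groups

Suppose now that the partition is unobserved and follows a Pitman–Yor law with discount $\sigma\in(0,1)$, as in the mixture model of Ghilotti et al. (2025).

**Corollary 2 (Unknown groups).** *The threshold for exact recovery is $\tau^*=1/\max\{4h,2\bar h\}$, whatever the Pitman–Yor parameters.*

*Proof.* The number of groups is $O_{\mathbb P}(n^\sigma)$, and whp there is a singleton (Pitman, 2006, Chapter 3). So Theorem 2(ii) applies given the partition. Uniformly in $j\ne k$, the ratio $W_{jk}/\lambda$ tends to $\mathbb E\theta^2$ within groups and to $\mu^2$ across groups. Hence $W$ determines the partition whp, unless $H$ is a point mass, in which case the partition is irrelevant. ∎

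**Example 2 (Mostly rare traits).** Let $H=0.9\,\delta_{0.001}+0.1\,\delta_{0.45}$, so that $g_d=0$. The threshold is about $3.29$ for a fixed number of large groups. It drops to about $2.68$ under a Pitman–Yor partition.

## 5. Discussion

Under Assumption 1, the co-attendance network determines the allocation long after the traits outnumber the subjects. The limit is not always set by comparing the entropies of $A$ and $W$, and a single subject in a group of one can lower it.

Several cases are not covered. Assumption 1 allows truncated beta priors but not the full beta prior. Under it the number of traits is unknown, but whp every trait is seen. Very small probabilities produce nearly empty columns, which our rigidity argument does not control, so the theorems do not apply directly to the sparse *Infinito* data. We also use the diagonal of $W$, leave out the case $\tau=\tau^*$, and give no efficient algorithm.

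---

# Supplementary Material

## Organization of the Supplementary Material

Section S1 states the results we quote. Section S2 proves the inverse theorem. Section S3 uses it to show that $W$ leaves at most $n^{2-\kappa}$ nats of uncertainty about $A$. Section S4 turns this bound into exact agreement on most rows, and Section S5 completes the proofs.

## S1. Account of the tools

In Sections S2–S4, $N\sim\tau n\log n$ is deterministic and $n$ is large. A random row is *regular* if its $N$ entries are independent, with means in $[\theta_0,1-\theta_0]$, and its entropy is within $N^{0.9}$ of $hN$. A matrix is regular if its rows are independent and regular.

Constants $C,c>0$ may depend on fixed parameters, but depend on $\delta$ only when this is indicated. A vector is *short* if its entries lie in $\{-1,0,1\}$, and a subspace is short if short vectors span it. We write $|\cdot|$ for the number of nonzero entries of a vector.

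For random variables in a finite $\mathbb F_2$-vector space, let $\mathrm d[X;X']=\mathsf H(X+X')-\frac12\mathsf H(X)-\frac12\mathsf H(X')$, computed with independent copies. Let $U_V$ be uniform on a subspace $V$.

**Theorem S1 (Gowers et al., 2025, Theorem 1.8 and Lemma A.2).** *(a) Some subspace $V$ satisfies $\mathrm d[X;U_V]\le6\,\mathrm d[X;X']$. (b) For any joint law of $(X,X')$, with $Z=X+X'$,*
$$\mathbb E_z\,\mathrm d[(X\mid Z=z);(X'\mid Z=z)]\le3\mathsf I(X;X')+2\mathsf H(Z)-\mathsf H(X)-\mathsf H(X').$$

Since $\mathrm d[X;U_V]=\mathsf H(X\bmod V)+\frac12(\log|V|-\mathsf H(X))$, both $\mathsf H(X\bmod V)$ and $\log|V|-\mathsf H(X)$ are at most $2\,\mathrm d[X;U_V]$.

**Theorem S2 (Rudelson and Vershynin, 2013, Theorem 2.1 and Corollary 2.4).** *Let $\|K\|\le2$. For a regular row $a$, we have $\mathbb P(\|K(a-\mathbb Ea)\|>\|K\|_F+t)\le2e^{-ct^2}$. For $a$ uniform on a cube and any $y$, we have $\mathbb P(\|Ka-y\|<\|K\|_F/4)\le2e^{-c\|K\|_F^2}$.*

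We also use two classical bounds for a regular row $a$. It lies in a given affine subspace of codimension $k$ with probability at most $(1-\theta_0)^k$ (Odlyzko, 1988). For short $v\neq0$, the product $a\cdot v$ takes any given value with probability at most $C|v|^{-1/2}$ (the Kolmogorov–Rogozin inequality).

## S2. An inverse theorem for sums of columns

After a small amount of information is revealed, each direction in which the columns remain uncertain contributes almost $\frac12\log N$ to the entropy of a random sum of columns.

**Proposition S1 (Inverse theorem).** *Let $A$ be regular with $i\le n$ rows, let $W=AA^T$, and let $a$ be an independent regular row. For each $\delta\in(0,1/10)$ there are $\kappa\in(0,\delta/2)$ and a random variable $F$, with $(A,F)$ independent of $a$, such that:*

1. *$F$ determines $W$, a short subspace $L\subset\mathbb R^i$, and all columns of $A$ modulo $L$;*
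2. *$\mathsf I(A;F\mid W)\le n^{2-\kappa}$;*
3. *$\mathsf H(Aa\mid a,F)\ge(\frac12-4\delta)\,\mathbb E(\dim L)\log N-n^{1-\kappa}$.*

The proof uses pinning (Montanari, 2008), and relates dilates to reduction modulo two as in Green et al. (2023). See Cohen and Zakharov (2025) for related growth results over $\mathbb F_2$.

*Proof.* We reveal information in rounds. A round starts from a variable $F_0$ that determines $W$, a lattice $\Lambda$ generated by short vectors, and the columns of $A$ modulo $\Lambda$. Initially $F_0=W$ and $\Lambda=\mathbb Z^i$. Subtract from $A$ a binary matrix, chosen as a function of $F_0$, with the same columns modulo $\Lambda$. The difference $Y$ has short columns $Y_\ell\in\Lambda$.

*Step 1: pinning.* Give the columns independent standard exponential clocks, and let $t$ be uniform on $[0,N^{-\delta}]$. Let $F$ consist of $F_0$, $t$, and the indices and values of the columns whose clock is at most $t$.

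Let $G$ be a function of $(A,F_0)$ with at most $e^m$ values. Let $T$ be an independent set of indices, with independent inclusion probabilities at most $p\le1/2$. Then
$$\mathsf I((Y_\ell)_{\ell\in T};G\mid T,F)\le2pN^\delta m.\tag{S1}$$
Indeed, the conditional entropy $\psi(t)$ of $G$ is nonincreasing with values in $[0,m]$. Revealing the columns in $T$ gives less information than advancing time by $2p$. The average of $\psi(t)-\psi(t+2p)$ is at most $2pN^\delta m$.

Now give the columns independent uniform marks $U_\ell\in[0,1]$, and put $S(I)=\sum_{U_\ell\in I}Y_\ell$. Such a sum has at most $e^{CN}$ values. Bold $\mathbf H$ and $\mathbf I$ are conditional on $F$ and all marks. All intervals used together will be disjoint and contained in $[0,1/2]$. Given the index sets of $I_1,\dots,I_k$, that of $I$ has independent inclusion probabilities at most $2|I|$. So (S1) gives
$$\mathbf I(S(I);S(I_1),\dots,S(I_k))\le Ck|I|N^{1+\delta}.\tag{S2}$$
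Put $u=\lfloor\delta\log_2N\rfloor$ and $\rho=2^u/N$, and let $\beta=\mathbf H(S(I)\bmod2\Lambda)$ for $|I|=\rho$.

*Step 2: dilation.* With $s=\lfloor(\frac12-3\delta)\log_2N\rfloor$, we claim that
$$\mathsf H(Aa\mid a,F)\ge s\beta-CN^{1-\delta}.\tag{S3}$$
Let $\chi(k)=\mathbf H(S(I))$ for $|I|=k\rho$. Since $0\le\chi\le CN$, some $k\le N^{1/2-2\delta}$ has $\chi(k+1)-\chi(k)\le CN^{1/2+2\delta}$.

Let $X=(X_0,\dots,X_{s-1})$ be sums over intervals of length $\rho$. List each $X_r$ exactly $2^r$ times, as $X_{r(1)},\dots,X_{r(m)}$ with $m=2^s-1$. Let $Z_1,\dots,Z_m$ be sums over adjacent intervals of length $k\rho$, whose total length is $p\le N^{-4\delta}$. Define
$$\Sigma_j=\sum_{l\le j}Z_l,\qquad D_j=\sum_{l\le j}X_{r(l)},\qquad J_j=\mathbf I(X;\Sigma_j+D_j)=\mathbf H(\Sigma_j+D_j)-\mathbf H(\Sigma_j\mid X).$$
By data processing and subadditivity,
$$J_j\le\mathbf I(X;\Sigma_{j-1}+D_{j-1},Z_j+X_{r(j)})\le J_{j-1}+\chi(k+1)-\chi(k)+\mathbf I(Z_j;\Sigma_{j-1},X).$$
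Summing and using (S2) gives $J_m\le CN^{1-\delta}$.

The variables $D_m=\sum_r2^rX_r$ and $X_0,\dots,X_{r-1}$ determine $X_r\bmod2\Lambda$. The chain rule and (S2) therefore give
$$\mathbf H(\Sigma_m)+J_m\ge\mathbf H(D_m\mid\Sigma_m)\ge\sum_{r<s}\mathbf H(X_r\bmod2\Lambda\mid X_0,\dots,X_{r-1},\Sigma_m)\ge s\beta-Cs^2N^{2\delta}.$$

Finally, thin the support of $a$ to a set $T$ with inclusion probabilities $p$, and put $a'=a-\mathbf 1_T$. Given $a'$, the set $T$ has independent inclusion probabilities at most $p/\theta_0$. By (S1) with $G=Ya'$,
$$\mathsf H(Aa\mid a,F)\ge\mathsf H(Y\mathbf 1_T\mid Ya',a',T,F)\ge\mathbf H(\Sigma_m)-CpN^{1+\delta}.$$
This proves (S3).

*Step 3: a subspace modulo two.* We construct random subspaces $0=V_u\subset\dots\subset V_0$ of $\Lambda/2\Lambda$. Each $V_k$ is determined by $F$ and a record $\Omega_k$, which consists of independent coins and the index sets and sums of $2(u-k)$ intervals. For a new interval $I$ of length $2^k/N$, put
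$$\beta_k=\mathbf H(S(I)\bmod V_k\mid\Omega_k),\qquad K_k=1+\delta(1-\omega)^{k-u},\qquad \Psi_k=\mathbb E\log|V_k|+K_k\beta_k,$$
where $\omega=1/150$ and sums are first reduced modulo $2\Lambda$.

To pass from $k$ to $k-1$, condition also on $\Omega_k$. Let $X,X',X''$ be the sums, modulo $V_k$, over three new intervals of length $2^{k-1}/N$. They have a common entropy $y$, and the sum of any two has entropy $\beta_k$. By (S2), $\mathbf I(X;X')$ and $\mathbf I(X'';X,X')$ are at most $\epsilon_0=CN^{2\delta}\log N$. Put $Z=X+X'$ and $\Delta=\beta_k-y+2\epsilon_0\ge0$.

Apply Theorem S1 to the conditional laws given $Z$. It yields $V'\supset V_k$, determined by $F$, $\Omega_k$, $Z$ and the first two index sets, with
$$\mathbf H(X\bmod V'\mid Z)\le24\Delta,\qquad\mathbb E\log|V'/V_k|\le y+24\Delta.$$
We transfer the first bound to $X''$. Split $X+X''$ into its class modulo $V'$ and the rest, and condition the rest on $X''$. This gives
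$$y+\Delta\ge\mathbf H(X+X''\mid Z)\ge\mathbf H(X''\bmod V'\mid Z)+\mathbf H(X\mid X'',Z)-2\mathbf H(X\bmod V'\mid Z).$$
Also $\mathbf H(X\mid X'',Z)\ge\mathbf H(X,X',X'')-\beta_k-y\ge y-\Delta$. Hence $\mathbf H(X''\bmod V'\mid Z)\le50\Delta$.

Set $V_{k-1}=V'$ with probability $\omega$, and $V_{k-1}=V_k$ otherwise. Add the coin and the first two intervals to the record. Since $(1-\omega)K_{k-1}+\omega=K_k$ and $K_{k-1}\le2K_k$,
$$\Psi_{k-1}\le\mathbb E\log|V_k|+K_ky+\omega(24+50K_{k-1})\Delta\le\Psi_k+2K_k\epsilon_0.$$
We have $c_\delta N^{c\delta}\le K_0\le2N^\delta$, so iteration gives
$$\mathbb E\log|V_0|+K_0\beta_0\le(1+\delta)\beta+N^{4\delta}.\tag{S4}$$

The next round starts from $F$, $\Omega_0$ and all the $Y_\ell\bmod V_0$. To bound the cost, note that an interval of length $1/N$ contains exactly a given unrecorded index with probability at least $c/N$. Thus these classes have total entropy at most $CN\beta_0+CnN^\delta$, where $\beta_0\le Cn/K_0$ by (S4). Pinning costs at most $nN^{1-\delta}$, and the record costs at most $CN\log N$. So a round reveals at most $n^{2-3\kappa}$ nats about $A$, for a small $\kappa=\kappa(\delta)$.

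*Step 4: termination.* Let $\Lambda''\subset\Lambda$ be the preimage of $V_0$, and let the next lattice $\Lambda'$ be generated by the short vectors in $\Lambda''$. Binary vectors congruent modulo $\Lambda''$ are congruent modulo $\Lambda'$, as the next round requires. Define
$$\Phi(\Lambda)=\log\det\Lambda+(i-\operatorname{rank}\Lambda)\log(2\sqrt n).$$
By integrality and Hadamard's inequality, $0\le\Phi\le n\log n$.

If the rank drops by $k$, adjoin $k$ short generators of $\Lambda$ to $\Lambda'$ to restore it. The resulting lattice has determinant at most $n^{k/2}\det\Lambda'$ and index at least $2^{-k}[\Lambda:\Lambda'']$ in $\Lambda$. Therefore
$$\Phi(\Lambda')-\Phi(\Lambda)\ge\operatorname{rank}\Lambda\cdot\log2-\log|V_0|.$$
In one of the first $\lfloor n^{2\kappa}\rfloor$ rounds, the right side has mean at most $2n^{1-2\kappa}\log n$. Take $F$ from that round and $L=\operatorname{span}\Lambda$. Then (S3) and (S4) give property 3. ∎

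## S3. The entropy left by the network

The first lemma adapts the argument of Rao and Yehudayoff (2022) to biased rows and an arbitrary shift. Throughout, $\delta\in(0,1/10)$ is fixed.

**Lemma S1.** *Let $\mathcal S\subset\{0,1\}^N$ have $e^t$ points, with $t\ge N^{1-\delta}$. Let $f:\mathcal S\to\mathbb R$, and let $x$ be a regular row. Except with probability $e^{-ct}$, every level set of $y\mapsto x\cdot y+f(y)$ has at most $N^{-1/2+3\delta}e^t$ points.*

*Proof.* We may replace $f$ by $\lfloor f\rfloor$. Let $y$ be uniform on $\mathcal S$, and let $p_0,p_1$ be the conditional probabilities of $y_\ell$ given $y_{<\ell}$. Call $\ell$ *active* if both are at least $N^{-3\delta}$.

A point takes the unlikely value at no more than $t/(3\delta\log N)$ inactive indices. It is specified by those indices and its active bits. So at most $e^{(1/3+o(1))t}2^{t/4}$ points have fewer than $t/4$ active indices.

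Write $e(z)=e^{2\pi\mathrm iz}$. For $|\alpha|\le1/2$, put $M_\ell=\mathbb E[e(\alpha\sum_{k>\ell}x_ky_k+\alpha f(y))\mid y_{\le\ell}]$, with values $M_\ell^0,M_\ell^1$ according to $y_\ell$. Then
$$|M_{\ell-1}|^2=\mathbb E(|M_\ell|^2\mid y_{<\ell})-p_0p_1|M_\ell^0-e(\alpha x_\ell)M_\ell^1|^2.$$
For at least one value of $x_\ell$, the last modulus is at least $2|\alpha|\max(|M_\ell^0|,|M_\ell^1|)$. This value can be chosen as a function of $\alpha$, $y_{<\ell}$ and $x_{>\ell}$. If $J$ counts the active indices at which $x$ takes it, induction gives $|M_0|^2\le\mathbb E_y(1-N^{-3\delta}\alpha^2)^J$.

Reveal $x$ from its last coordinate to its first. Each active index is counted with conditional probability at least $\theta_0$, so $\mathbb P_{x,y}(J<\theta_0t/8)\le e^{-2ct}$. By Markov's inequality, $\int\mathbb P_y(J<\theta_0t/8)\,d\alpha\le1/N$ except with probability $e^{-ct}$. In that case each level set has relative size at most $\int|M_0|\,d\alpha\le C(N^{-3\delta}t)^{-1/2}+N^{-1/2}$. ∎

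Let $A$ be regular with $n$ rows, let $A_i$ consist of its first $i$ rows, and put $W_i=A_iA_i^T$. Let $\mathcal T_j$ be the set of values of $a_j$ with probability at least $e^{-(h+\delta)N}$. Then $\mathbb P(a_j\notin\mathcal T_j)\le e^{-c_\delta N}$.

**Lemma S2.** *With probability at least $1-e^{-n}$, the following holds for all $j$, all $y_0\in\{0,1\}^N$ and all short $L\subset\mathbb R^i$. If $r=\dim L$, at most $e^{m(r)}$ points $y\in\mathcal T_j$ satisfy $A_i(y-y_0)\in L$, where*
$$m(r)=\max\{C_\delta r+N^{1-\delta},\ (h+\delta)N-(\tfrac12-3\delta)(i-r-\delta n)\log N\}.$$

*Proof.* In reduced echelon form, each of the $i-r$ equations defining $L$ involves its own pivot row of $A_i$ and the $r$ other rows. Condition on those $r$ rows and impose the equations one at a time. Put $t=C_\delta r+N^{1-\delta}$.

While $e^t$ solutions remain, Lemma S1 shows that each equation shrinks their number by $N^{-1/2+3\delta}$, except with conditional probability $e^{-ct}$. More than $\delta n$ exceptions occur with probability at most $2^ne^{-c\delta nt}$. For large $C_\delta$, this survives a union bound over $r$, the $3^{nr}$ subspaces, $j$ and $y_0$. ∎

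The next lemma is a form of the blowing-up argument of Ahlswede et al. (1976).

**Lemma S3.** *Suppose $F$ determines a list of at most $e^m$ matrices that contains $A_i$ with probability at least $\gamma$. Then $\mathsf H(A_i\mid W_i)\le m+C_\gamma\{\mathsf I(A_i;F\mid W_i)+n\sqrt N\}$.*

*Proof.* Put $m'=m+2\{\mathsf I(A_i;F\mid W_i)+1\}/\gamma$. Let $\mathcal A$ be the set of matrices with probability at least $e^{-m'}$ given their Gram matrix. If $A_i$ and $F$ were conditionally independent given $W_i$, then $A_i$ would be in the list but not in $\mathcal A$ with probability at most $e^{m-m'}$. By data processing, the true probability of this event is at most $\gamma/2$. So $\mathbb P(A_i\in\mathcal A)\ge\gamma/2$.

The number of columns that must be changed to reach $\mathcal A$ has variance at most $N$, by the Efron–Stein inequality. Its mean is therefore at most $\sqrt{2N/\gamma}$. Specify these columns with their old and new values, at an entropy cost of $C_\gamma n\sqrt N$. Then $W_i$ gives the Gram matrix of the modified matrix, which leaves at most $e^{m'}$ possibilities. ∎

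**Proposition S2 (Power saving).** *If $4h\tau<1$, there are $\varepsilon,\kappa>0$ such that $\mathsf H(A_R\mid A_RA_R^T)\le n^{2-\kappa}$ for every set $R$ of at least $(1-\varepsilon)n$ rows.*

*Proof.* Order the rows so that $R$ comes first, and put $E_i=\mathsf H(A_i\mid W_i)$. Apply Proposition S1 to $A_i$ and $a=a_{i+1}$, and write $r=\dim L$. Since $a$ and $F$ determine $A_ia\bmod L$,
$$\mathsf H(A_ia\mid W_i)\ge\mathsf H(A_ia\bmod L\mid A_i,F)+\mathsf H(A_ia\mid a,F).$$
By Lemma S2, the first term is at least $\mathsf H(a)-\mathbb E\,m(r)-1$. Since $E_i-E_{i+1}\ge\mathsf H(A_ia\mid W_i)-\mathsf H(a)$, we get
$$E_i-E_{i+1}\ge\mathbb E[(\tfrac12-4\delta)r\log N-m(r)]-2n^{1-\kappa}.\tag{S5}$$
For $j\le i$, the variable $F$ also determines $A_ia_j$ and the map $y\mapsto A_iy\bmod L$. So Lemma S2 provides a list for each row, and Lemma S3 gives
$$\mathbb P(r\le r_0)\ge\delta\quad\Longrightarrow\quad E_i\le n\,m(r_0)+C_\delta n^{2-\kappa}.\tag{S6}$$

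Let $i^*=\lfloor4hN/\log N\rfloor$, which is at most $(1-3\varepsilon)n$ for some $\varepsilon>0$. Take $r_0=i-i^*/2$. Then $m(r)\le\frac12(r-r_0)_+\log N+C\delta N$. By (S6) and (S5), for each $i$ either $E_i\le C\delta nN$ or
$$E_i-E_{i+1}\ge\tfrac12(i-i^*/2)\log N-C\delta N.$$
Sum the latter inequality up to $i^*$, starting after the last index at which the former holds. The terms $i-i^*/2$ have a nonnegative sum, so $E_{i^*}\le C\delta nN$. As $\delta$ is arbitrary, $E_{i^*}=o(nN)$.

Now fix a small $\delta$ and let $i\ge i^*$, so that $i-i^*/2\ge cn$. Checking both terms in $m(r)$, we obtain from (S5)
$$E_i-E_{i+1}\ge c\,\mathbb E(r)\log N-3n^{1-\kappa}.$$
Hence only $o(n)$ indices have $\mathbb Er>i^*/8$. For $r\le i^*/4$ we have $m(r)=C_\delta r+N^{1-\delta}$. So at every other index, (S6) with $r_0=2\mathbb Er$ gives $E_i\le C_\delta(n\,\mathbb Er+n^{2-\kappa})$, and thus
$$E_{i+1}\le(1-c_\delta n^{-1}\log N)E_i+C_\delta n^{1-\kappa}\log N.$$
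At least $\varepsilon n$ such steps precede $(1-\varepsilon)n$, and the others increase $E_i$ by at most $3n^{1-\kappa}$ each. The claim follows with a smaller $\kappa$. ∎

## S4. Rigidity of partial isometries

Put $M=N+\lceil n^{2/3}\rceil$. On $\mathbb R^N\times\mathbb R^M$ we use the nondegenerate form $\langle(a,b),(a',b')\rangle=a\cdot a'-b\cdot b'$. A subspace is *isotropic* if the form vanishes on it. A *reading* is a map $\phi:\{0,1\}^M\to\{0,1\}^N$ that selects $N$ distinct coordinates and complements some of them.

The next lemma is related to Aaronson and Nguyen (2016), who study orthogonal maps preserving a polynomial fraction of the cube. Here the fraction may be much smaller.

**Lemma S4.** *For each isotropic subspace $Y_0$ there is a reading $\phi$ such that, for every coset $Y$ of $Y_0$, every regular row $a$ and every $D\ge1$,*
$$\mathbb P\big(\exists\,b\in\{0,1\}^M:\ (a,b)\in Y,\ |\phi(b)-a|>CD\big)\le e^{-D}.$$

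*Proof.* The space $Y_0$ is the graph of a linear isometry on a subspace of $\mathbb R^N$. Extend it by zero on the orthogonal complement to a matrix $O$, so that $\|O\|\le1$. Put $\Pi_{m\ell}=\operatorname{sign}(O_{m\ell})$ if $O_{m\ell}^2>1/2$, and zero otherwise. Each row and column of $\Pi$ has at most one nonzero entry. Let $\phi(b)_\ell$ be $b_m$ if $\Pi_{m\ell}=1$ and $1-b_m$ if $\Pi_{m\ell}=-1$, and complete $\phi$ arbitrarily.

Let $\mathcal G$ be the set of binary $a$ with a binary partner $b$ in $Y$. On $\mathcal G$, the partner is $b=Oa+w$ for a fixed $w$, and this map preserves distances. We may assume $\mathbb P(\mathcal G)>e^{-D}$.

*Step 1: $O$ is close to $\Pi$.* Call a set $T$ of $t$ coordinates *rich* if, for some fixing of the others, $\mathcal G$ has density at least $e^{-2D}$ in $\{0,1\}^T$. Subsets of rich sets are rich.

Let $a$ be uniform on such a slice. Its affine dimension $t'$ lies between $t-3D$ and $t$, and some set $T'$ of $t'$ coordinates of $b$ determines $a$. By Pinsker's inequality,
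$$t\log2-2D\le\sum_{m\in T'}\mathsf H(b_m)\le t'\log2-2\sum_{m\in T'}(\tfrac14-\operatorname{Var}b_m).$$
So $\sum_{m\in T'}\operatorname{Var}b_m\ge t/4-D$. The total variance of $b$ equals that of $a$, which is at most $t/4$. Hence $\sum_{m\notin T'}\operatorname{Var}b_m\le D$.

Let $K$ be the block of $O$ with rows outside $T'$ and columns in $T$. For some $y$, half of the slice satisfies $\|Ka-y\|^2\le2D$. Theorem S2 then gives $\|K\|_F^2\le CD$.

Put $p_m(T)=\sum_{\ell\in T}O_{m\ell}^2\le1$. Since $O$ is isometric on the slice, $t'\le\sum_mp_m(T)\le t$. Using $p^2\ge2p-1$ for $m\in T'$, we get
$$\sum_mp_m(T)^2\ge t-CD.$$
Apply this inequality to a uniformly random subset of $T$ and take expectations. With $\zeta_\ell=1-\sum_mO_{m\ell}^4\in[0,1]$, the left side becomes at most $t/2-\frac14\sum_{\ell\in T}\zeta_\ell$, and the right side becomes $t/2-CD$. So $\sum_{\ell\in T}\zeta_\ell\le CD$ for every rich $T$.

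A regular row can be generated by including each coordinate in $T$ with probability $2\theta_0$, drawing the others from suitable Bernoulli laws, and filling $T$ uniformly. This $T$ is rich with probability at least $e^{-D}-e^{-2D}\ge e^{-2D}$. Chernoff's bound then forces $\sum_{\ell\le N}\zeta_\ell\le CD$. Since $\zeta_\ell\ge1-\max_mO_{m\ell}^2$, we conclude that $\|O-\Pi\|_F^2\le CD$ and that $\Pi$ has at most $CD$ zero columns.

*Step 2: the shift.* By Theorem S2, we have $\|(O-\Pi)(a-\mathbb Ea)\|^2\le C_1D$ on a set $\mathcal G'\subset\mathcal G$ with $\mathbb P(\mathcal G\setminus\mathcal G')\le e^{-2D}$. In particular $\mathbb P(\mathcal G')\ge e^{-2D}$.

Consider the errors $\phi(b)_\ell-a_\ell$ on the nonzero columns of $\Pi$. They are integers, so for any two points of $\mathcal G'$ they differ in at most $4C_1D$ places. A nonzero error determines $a_\ell$. Thus if one point of $\mathcal G'$ has $k$ nonzero errors, every point of $\mathcal G'$ agrees with it in all but $4C_1D$ of those $k$ coordinates. Chernoff's bound gives $k\le CD$. ∎

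From now on, rows of $A$ are padded with zeros to length $M$ when compared with rows of $B$. We say that $B$ is *$s$-close on $R$* if, after permuting and complementing its columns, $|b_j-a_j|\le s$ for all $j\in R$.

Suppose $A$ and $B$ have the same distances between rows, and a reading satisfies $|\phi(b_j)-a_j|\le s$ on $R$. Then any two of these rows of $B$ differ in at most $2s$ unread coordinates, so $B$ is $3s$-close on $R$.

**Proposition S3 (Rigidity).** *Let $A$ be regular, and let $B$ be a random binary $n\times M$ matrix with $BB^T=AA^T$. Fix $\varepsilon,\kappa\in(0,1)$. Suppose that $\mathsf H(B_R\mid A_R,R)\le n^{2-\kappa}$ for an independent uniform set $R$ of $\lceil(1-\varepsilon)n\rceil$ rows. Then whp $B$ is $0$-close on a set of $n-o(n)$ rows.*

*Proof. Step 1: nearly independent rows.* List the triples $(j,a_j,b_j)$ in uniformly random order as $z_1,\dots,z_n$. Linear algebra on triples refers to their last two components. Any two triples are orthogonal for our form.

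By exchangeability, $\Gamma(m)=\mathsf H(z_1,\dots,z_m)-m\mathsf H(A)/n$ is concave. It is nonnegative on $[0,n]$ and at most $2n^{2-\kappa}$ at $\lceil(1-\varepsilon)n\rceil$. So $\Gamma\le Cn^{2-\kappa}$ everywhere. With $m_1=\lceil n^{1-\kappa/4}\rceil$, its increments on $[m_1,3m_1]$ are $O(n^{1-3\kappa/4})$. Hence some $m\in[m_1,2m_1]$ satisfies
$$\mathsf I(z_{m+1};z_{m+2}\mid z_{\le m})=2\Gamma(m+1)-\Gamma(m)-\Gamma(m+2)\le Cn^{-\kappa/2}.$$

Let $\nu$ be the law of $z_{m+1}$ given $z_{\le m}$. The joint law of $z_{m+1}$ and $z_{m+2}$ is supported on orthogonal pairs. So the $\nu\otimes\nu$ probability of a nonorthogonal pair has mean at most $Cn^{-\kappa/2}$.

Let $\nu_0$ draw an unused index $j$ uniformly, and then $a$ from the prior law of $a_j$. As the rows of $A$ are independent, the divergence of the $(j,a)$-marginal of $\nu$ from $\nu_0$ has mean at most $mM/(n-m)$.

Put $\eta=n^{-\kappa/20}$ and $D=\eta N$. Call $z=(j,a,b)$ *good* if $\nu(j,a)\le e^D\nu_0(j,a)$ and the points not orthogonal to $z$ have mass at most $\eta^3$. By Markov's inequality, whp the good points have mass at least $1-2\eta$. By Odlyzko's bound,
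$$\text{a subspace containing good points of mass }e^{-D}\text{ has dimension at least }N-CD.\tag{S7}$$

*Step 2: an approximate matching.* We use a greedy construction in the spirit of Gavinsky and Lovett (2014). Start with a set $G$ of good points of mass at least $1/2$, and with $Y=0$. While $\nu(Y)<1-\eta$, averaging gives a point outside $Y$ that is orthogonal to all but a fraction $\eta^2$ of the mass of $G$. Add this point to the span $Y$, and delete the nonorthogonal points from $G$. After at most $N+M$ steps,
$$\nu(Y)\ge1-\eta,\qquad G\perp Y,\qquad\nu(G)\ge e^{-D}.$$

Run this once to get $Y_1$ and $G_1$. By (S7) and nondegeneracy, $\dim Y_1\le M+CD\le N+CD$. Run it again from the good points of $Y_1$ to get $Y_2$ and $G_2$. By (S7), $\operatorname{span}G_2$ and $Y_1\cap Y_2$ have codimension at most $CD$ in $Y_1$, and they are orthogonal. So the form has rank at most $CD$ on $Y_1$.

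Let $Y_0$ be its radical, which is isotropic. Binary vectors span $Y_1$, so the coset of a point is determined by its products with at most $CD$ of them. The binary points of $Y_1$ therefore meet at most $(3N)^{CD}$ cosets of $Y_0$. Lemma S4, with parameter $D\log^2n$, gives a reading $\phi$ determined by $z_{\le m}$ such that
$$\nu(|\phi(b)-a|>CD\log^2n)\le3\eta+e^D(3N)^{CD}e^{-D\log^2n}=o(1).$$
Thus whp $B$ is $n^{1-\kappa/30}$-close on $n-o(n)$ rows.

*Step 3: improving the matching.* The remaining claims hold whp simultaneously for all $B$ with the same row distances as $A$. Let $B$ be $s$-close on a set $R$ of $n-o(n)$ rows, with $1\le s\le n^{1-\kappa/30}$. Fix $o\in R$, and put $u_j=a_j-a_o$ and $v_j=b_j-b_o-u_j$. Then $|v_j|\le2s$, so each $v_j$ has at most $e^{Cs\log n}$ possible values. Polarization gives
$$(u_j+v_j)\cdot(u_k+v_k)=u_j\cdot u_k,\qquad j,k\in R.\tag{S8}$$

We first show that the $v_j$ span a space $V$ of dimension less than $r=\lceil s\log^2n\rceil$. Suppose $r$ of them, indexed by $Q$, are linearly independent. By (S8), a linear combination of them that vanishes on the first $N$ coordinates is zero, so their restrictions to those coordinates are independent too. Every other $k\in R$ satisfies $v_j\cdot u_k=-(u_j+v_j)\cdot v_k$ for all $j\in Q$.

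Fix $o$, $Q$ and $(v_j)_{j\in Q}$, and condition on these rows of $A$. Another row satisfies these equations for some $v_k$ with probability at most $e^{Cs\log n}(1-\theta_0)^r\le e^{-cr}$. So $n/2$ rows do with probability at most $2^ne^{-crn/2}$. There are only $e^{Crs\log n}$ choices to fix, which proves the bound on $\dim V$.

Next let $P$ be the orthogonal projection onto $V$, and let $Y'$ be the span of the pairs $(Pu_j,v_j)$ for $j\in R$. It is spanned by a set $Q$ of at most $2r$ rows. By (S8),
$$Y_0=\{(u,u+v):u\in\mathbb R^N,\ (Pu,v)\in Y'\}$$
is isotropic, and all $(a_j,b_j)$ with $j\in R$ lie in one coset. Given $A$, this coset is specified by $o$, $Q$ and the corresponding rows of $B-A$. That leaves $e^{Crs\log n}$ choices, each involving only those rows of $A$.

Apply Lemma S4 with $D=(1+s^2/n)\log^5n$. For each choice, more than $n/\log n$ other rows are exceptional with probability at most $2^ne^{-Dn/\log n}$, which survives the union bound. So $B$ is $CD$-close on all but $2n/\log n$ rows of $R$. A bounded number of repetitions brings $s$ below $\log^6n$.

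*Step 4: exact agreement.* The $v_j$ are now supported on a common set $T$ of at most $2sr\le\log^{15}n$ coordinates. Outside $T$, the columns of $A_R$ and $B_R$ agree up to complementation. So the rows restricted to $T$ have the same distances, and each column $y$ of $B_R$ in $T$ is an affine function of the columns of $A_R$ in $T$.

Whp no nonzero multilinear polynomial of degree at most two, in at most $\log^{15}n$ of the first $N$ coordinates, vanishes on $n-o(n)$ rows. Indeed, if one does, the vectors of monomials of these rows span a proper subspace. The coordinates and at most $\log^{30}n$ spanning rows then specify such a polynomial. It is nonzero on each other row with probability at least $\theta_0^2$, so Chernoff's bound and a union bound apply.

It follows that $y(1-y)$ vanishes on the whole cube. Hence $y$ is a constant, a coordinate, or the complement of a coordinate. If coordinate $\ell$ occurs $k_\ell$ times, equality of distances gives $\sum_\ell(k_\ell-1)(a_{j\ell}-a_{o\ell})^2=0$ for all $j\in R$. The same fact about polynomials forces every $k_\ell=1$. ∎

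## S5. Proofs of Section 3

### S5.1 Proof of Theorem 1

Outside an event of superpolynomially small probability, $N$ is within $n^{0.6}$ of $\lambda$ and $A$ is regular given $(N,\theta)$. The number $N$ and the column sums within groups are sufficient for $(N,\theta)$. Hence $\mathsf I(A_R;N,\theta)\le\mathsf H(N)+\lambda d\log(n+1)$.

Assumption 1 and Proposition S2 now give $\mathsf H(A_R\mid A_RA_R^T)\le n^{2-\kappa}$ without conditioning, for a smaller $\kappa$. Since $B$ has the law of $A$ and the same Gram matrix, $\mathsf H(B_R\mid A_R)\le n^{2-\kappa}$.

Replace $B$ by $A$ in the unlikely event that it has more than $M$ columns, which costs at most $\log2$, and pad it to $M$ columns. By Markov's inequality, Proposition S3 applies given $(N,\theta)$ whp, with exponent $\kappa/2$. Whp no original column of $A$ or $B$ is constant on $n-o(n)$ rows. So the matching pairs the original columns of $A$ with those of $B$. ∎

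### S5.2 Proof of Theorem 2

Proposition 1 gives the negative statements. For the positive ones it suffices to show that $[B]=[A]$ whp, since the posterior mode is then correct whp.

**Lemma S5.** *Fix $m$ and $\delta>0$. Suppose each $m$-tuple of rows of a regular matrix determines a list of at most $n^{(1/2-\delta)n}$ short vectors. Then whp no nonzero listed $v$ has $a_j\cdot v$ constant on $n-o(n)$ rows.*

*Proof.* There are $e^{o(n)}$ choices of the tuple, the set of rows and the constant. Condition on the tuple. There are $e^{o(n)}$ short vectors with $|v|\le n/\log^2n$, and each has probability at most $(1-\theta_0)^{n-o(n)}$. Every other listed vector has probability at most $n^{-(1/2-o(1))n}$, by the Kolmogorov–Rogozin inequality. ∎

Take $f$ and $R$ from Theorem 1. Equality of the diagonals gives $a_j\cdot\mathbf 1_f=|f|/2$ on $R$. If $f$ is empty, then $a_j\cdot(b_k-a_k)=0$ for all $j\in R$ and all $k$. So it is enough to place first $\mathbf 1_f$, and then each $b_k-a_k$, in lists covered by Lemma S5.

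Suppose $2\bar h\tau<1$. Whp every row of $B$ has $(\mu+o(1))N$ ones, so it lies in a fixed set of $e^{(\bar h+o(1))N}$ vectors. For $j\in R$, the vector $\mathbf 1_f$ equals $a_j+b_j$ modulo two, so $a_j$ determines a list for it. Likewise $a_k$ determines a list for $b_k-a_k$. This proves (ii) and the last assertion.

In case (i), choose $m$ rows of $R$ from each group. Let $Q$ be the law of a column restricted to them, and put $w(x)=Q(x)/\{Q(x)+Q(\mathbf 1-x)\}$. Then $-\mathbb E\log w(x)=\mathsf H(\xi\mid x^\xi)$, which decreases to $g_d$ as $m\to\infty$ by martingale convergence.

Fix a small $\delta$ and then a large $m$. By Hoeffding's inequality, whp for every such choice of rows the columns $y_\ell$ of $B$ satisfy $\prod_\ell w(y_\ell)\ge e^{-(g_d+\delta)N}$. These products sum to one over all ways of complementing columns. So the chosen rows of $A$ determine a list of at most $e^{(g_d+\delta)N}$ candidates for $f$. As $2g_d\tau<1$, the set $f$ is empty.

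Finally, the entropy of an entry given $m$ other entries of its column and group decreases to $h$. The same argument, with this conditional probability in place of $w$, shows that $m$ rows of $R$ from the group of $k$ determine at most $e^{(h+\delta)N}$ candidates for $b_k$. As $2h\tau<1$, we get $b_k=a_k$ for all $k$. ∎

### S5.3 Proof of Corollary 1

Appending columns preserves nonuniqueness, so we may assume $N\sim(1/4\mp\varepsilon)n\log_2n$.

In the upper range, whp $W$ lies in a set of $e^{(1/4+o(1))n^2\log n}$ values. Each value accounts for at most $N!$ uniquely determined matrices, for a total of $o(2^{nN})$.

In the lower range, let $B$ be a matrix with the same Gram matrix that is not a column permutation of $A$, if one exists. Otherwise let $B=A$. The matrix $A_R$ is uniform on the set of matrices with its Gram matrix, and $B_R$ belongs to that set. Therefore $\mathsf H(B_R\mid A_R)\le\mathsf H(A_R\mid A_RA_R^T)$.

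Propositions S2 and S3 give the conclusion of Theorem 1 for this $B$, because $A_R$ has $N$ nonconstant columns. Since $2^N\le n^{n/4}$, Lemma S5 applies with all $2^N$ candidates for $f$ and for each $b_k$. Hence whp $B$ is a column permutation of $A$. ∎
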